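\documentclass{article}
\usepackage[round,semicolon]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Characterization of the Class Shapes for Which Linear Support Vector Machines Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article will determine when a linear support vector machine with unlimited training data finds the best hyperplane. Take two equally likely classes in $\R^d$, $d\ge2$, that are translates of one symmetric density, or more generally mirror images of one density. I will prove that the machine with squared slack variables finds the best hyperplane through the midpoint, for every shift between the classes, if and only if the density is elliptical. It attains the Bayes error for every shift if and only if the density is also radially nonincreasing. The only assumption on the density is that its covariance matrix exists. For log-concave classes, I will obtain a lower bound on the worst excess error that does not depend on the dimension. For symmetric densities, I will then show that the range cannot be enlarged by using the hinge loss, the logistic loss, or any other nonincreasing, calibrated, convex Lipschitz loss. If only a mean is assumed, these losses succeed exactly when all one-dimensional projections of the density are rescaled copies of each other.
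\end{abstract}

\textbf{Keywords:} linear support vector machine, squared hinge loss, convex surrogate loss, Bayes error, elliptical distribution, pseudo-isotropic distribution, halfspace depth, minimum principle.

\section{Introduction}

In the discrete linear classification theorem and the discussion around it, \citet{Reeves2016} asserts that the linear support vector machine (SVM) with squared slack variables attains the minimum error rate whenever the two classes have the same covariance matrix. The assertion is false in that generality. Section~\ref{sec:square} gives two uniform distributions on squares for which a hyperplane attains the Bayes error and the SVM does not.

The aim of this article is to find how much of the assertion can be saved. I will work in a favorable case, where the classes are equally likely and have the same \emph{shape}. The assertion puts no condition on the means, so the question is the following. For which shapes is the SVM optimal at every shift between the classes?

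I will give three answers.

First, the SVM finds the best hyperplane through the midpoint at every shift if and only if the shape is elliptical (Theorem~\ref{thm:main}). \emph{Every} other shape has a nonempty open set of shifts at which the limiting error of the SVM exceeds that of a fixed hyperplane. The shapes for which the SVM always attains the Bayes error are exactly the elliptical ones with a radially nonincreasing density. No smoothness, symmetry, unimodality, or tail condition beyond a finite covariance is assumed.

Second, for log-concave shapes, a fixed departure from ellipticity forces a fixed excess error at some shift, whatever the dimension (Corollary~\ref{cor:gap}).

Third, a different loss does not help, even if it is chosen with knowledge of the shape. For symmetric shapes with a covariance matrix, every nonincreasing, calibrated, convex Lipschitz loss succeeds on exactly the same shapes. For bounded shapes the Lipschitz condition can be dropped. Among symmetric shapes with a mean but no covariance there are further successes, and Theorem~\ref{thm:loss} identifies them all.

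I will begin with what was already known.

\section{Earlier Work on Linear Surrogate Classifiers}

\subsection{Sufficient Conditions}

A calibrated convex loss recovers the Bayes rule when it is minimized over all functions \citep{Bartlett2006}. This does not imply optimality within the linear functions. For equally likely Gaussian classes with a common covariance, \citet{Koo2008} showed that the limiting hinge-loss SVM is Fisher's discriminant. In single-index models, \citet{LiDuan1989} showed that convex criteria recover the index when the regression of the predictors on it is linear, and \citet{Li2011} used the same condition for SVMs. \citet{Eaton1986} showed that linearity of all such regressions characterizes elliptical laws.

The sufficiency parts of my theorems belong to this line of work and are easy. The new content is necessity. I know of no earlier converse of this kind.

\subsection{Counterexamples}

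\citet{Long2010} and \citet{BenDavid2012} constructed distributions on which minimizing a convex loss gives a poor hyperplane. \citet{Diakonikolas2020} gave lower bounds with well-behaved inputs and adversarial labels. In these results the data are designed to defeat the method. Here the shape is given and arbitrary, and the adversary may only move the classes.

\subsection{Related Geometry}

In the model below, the least error of a hyperplane through the origin is the halfspace depth of the shift. Lemma~\ref{lem:regression} uses an integrated form of Dupin's theorem, according to which a halfspace of least mass through a point has that point as the barycenter of its boundary section \citep[see][]{Nagy2019}.

Describing an SVM by weighted barycenters is standard \citep[see, e.g.,][]{Bern2001}. For the hinge loss these barycenters trace the boundaries of the zonoid regions of \citet{Koshevoy1997}, which for convex bodies are the Ulam floating bodies of \citet{Huang2019}. In one dimension, a related functional equation between quantiles and tail means has been studied in risk measurement \citep{Assa2024}.

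\section{Binary Classification with a Common Shape}

\subsection{The Model}

Throughout, $d\ge2$ and $Z$ is a random vector in $\R^d$ with a density and with $\E Z=0$. I will call its law the \emph{shape}. Let $Y$ be an independent uniform sign. For a \emph{shift} $\mu\in\R^d$, the feature vector is
\[
X=Y(\mu-Z).
\]
The classes have means $\pm\mu$ and are mirror images of each other. They share the covariance matrix $\Sigma$ of $Z$ when it exists. If $Z$ is \emph{symmetric}, meaning that $Z$ and $-Z$ have the same law, then the classes are translates of one density.

The classifier $\operatorname{sign}\ip{w}{x}$, with $w\ne0$, has error
\[
R_\mu(w)=\Prob\bigl(\ip{w}{Z}\ge\ip{w}{\mu}\bigr).
\]
This is jointly continuous in $(\mu,w)$. Let $\Omega$ be the open set of shifts $\mu\ne0$ such that $R_\mu(w)>0$ for every $w\ne0$. At any other nonzero shift, a hyperplane separates the classes perfectly.

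A shape with covariance $\Sigma$ is \emph{elliptical} if the law of $\Sigma^{-1/2}Z$ is rotation invariant. A shape is \emph{pseudo-isotropic} if there are a random variable $S_0$ and numbers $n(w)>0$ such that $\ip{w}{Z}$ has the law of $n(w)S_0$ for every $w\neq0$ \citep[cf.][]{Eaton1981}. When $\Sigma$ exists the two notions agree. Indeed, $n(w)^2$ is then proportional to $w^T\Sigma w$, and a law is determined by its projections.

\subsection{Losses and Limiting Machines}

Call $\varphi:\R\to[0,\infty)$ an \emph{admissible loss} if it is convex and nonincreasing, has infimum $0$, and is differentiable at $0$ with $\varphi'(0)<0$. The last condition is calibration. Put
\[
\ell(t)=-\varphi'_+(-t),\qquad J_\mu(w)=\E\,\varphi(\ip{w}{\mu-Z}).
\]
The function $\ell$ is nonnegative and nondecreasing, and $\ell(0)>0$. I will always be in one of three settings:
\begin{enumerate}
\item[(A)] $\varphi(t)=(1-t)_+^2$ and $\E\|Z\|^2<\infty$;
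\item[(B)] $\varphi$ is Lipschitz;
\item[(C)] $Z$ is bounded.
\end{enumerate}
In each setting $J_\mu$ is finite and convex. Since $Z$ has a density, dominated convergence shows that $J_\mu$ is differentiable, with
\begin{equation}\label{eq:grad}
\nabla J_\mu(w)=\E\bigl[\ell(\ip{w}{Z-\mu})\,(Z-\mu)\bigr].
\end{equation}
Let $\mu\in\Omega$. The bound $J_\mu(w)\ge\ell(0)\,\E\ip{w}{Z-\mu}_+$ shows that $J_\mu$ has minimizers. They are nonzero because $\nabla J_\mu(0)=-\ell(0)\mu$. An intercept $b$ cannot lower the risk, since $\E\,\varphi(\ip{w}{\mu-Z}+Yb)\ge J_\mu(w)$ by Jensen's inequality.

I will say that $\varphi$ is \emph{optimal for the shape} if, for every $\mu\in\Omega$, every minimizer of $J_\mu$ also minimizes $R_\mu$.

I will use the following \emph{convexity fact} several times. Suppose that finite convex functions converge on a dense set to a finite convex function whose minimizers form a nonempty bounded set. Then the convergence is locally uniform \citep[Theorem~10.8]{Rockafellar1970}. Consequently the minimum values converge, and the minimizers converge if the limit has only one.

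Given $N$ independent copies of $(X,Y)$, the linear machine of \citet{Reeves2016} solves
\begin{equation}\label{eq:svm}
\min_{w,b}\ \frac12\|w\|^2+\frac C2\sum_{i=1}^N\bigl(1-Y_i(\ip{w}{X_i}+b)\bigr)_+^2 .
\end{equation}
I allow $C$ to be any positive constant, or to depend on $N$ so long as $NC\to\infty$.

\begin{lemma}\label{lem:limit}
In setting (A), for $\mu\in\Omega$, the function $J_\mu$ has a unique minimizer $\tau(\mu)$, and it is continuous in $\mu$. Almost surely, the solution of Eq.~\eqref{eq:svm} tends to $(\tau(\mu),0)$ and its error tends to $R_\mu(\tau(\mu))$.
\end{lemma}

\begin{proof}
Let $w$ minimize $J_\mu$. Then $(w,0)$ minimizes $\E(1-Y(\ip{w}{X}+b))_+^2$. By strict convexity of the square, any other minimizer has the same slack $(1-Y(\ip{w}{X}+b))_+$ almost surely. This slack is positive with positive probability. The two affine functions therefore agree on a set of positive measure, so they coincide. The remaining claims follow from the convexity fact, after dividing Eq.~\eqref{eq:svm} by $NC/2$ and applying the strong law of large numbers.
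\end{proof}

\subsection{An Example with Square Classes}\label{sec:square}

Let $Z$ be uniform on $[-1,1]^2$, so that $\Sigma=I/3$. Take $\mu=(0.2,0.1)$ and $w=\mu/(1/3+\|\mu\|^2)$. The slack $1-\ip{w}{\mu-Z}$ is a positive multiple of $1/3+\ip{\mu}{Z}$, which is always positive. Moreover,
\[
\E\bigl[(1/3+\ip{\mu}{Z})(Z-\mu)\bigr]=0 .
\]
Hence $\tau(\mu)=w$, and the limiting error of the SVM is $\Prob(2Z_1+Z_2\ge0.5)=0.375$.

The direction $(9,8)$ errs on a corner triangle with legs $1.6$ and $1.8$, so its error is $0.36$. The two class squares overlap in a $1.6\times1.8$ rectangle, so $0.36$ is also the Bayes error.

\subsection{Shifts with a Prescribed Solution}

For a general shape the minimizer cannot be computed from the shift. I will therefore choose the solution first and construct a shift that produces it.

\begin{lemma}\label{lem:shift}
Let $u\ne0$, $S=\ip{u}{Z}$, and $0<m<\operatorname{ess\,sup}S$. The function $j(a)=\E\,\varphi(a(m-S))$ has a minimizer $a>0$. Put
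\[
W=\frac{\ell(a(S-m))}{\E\,\ell(a(S-m))},\qquad \mu=\E[WZ].
\]
Then $\mu\in\Omega$, $\ip{u}{\mu}=\E[WS]=m$, and $au$ minimizes $J_\mu$.
\end{lemma}

\begin{proof}
The function $j$ is convex, $j'(0)=-\ell(0)m<0$, and $j(a)\ge\ell(0)\,a\,\E(S-m)_+$ for $a>0$. So it has a minimizer $a>0$. The equation $j'(a)=0$ says that $\E[WS]=m$. Thus $\ip{au}{Z-\mu}=a(S-m)$, and the gradient in Eq.~\eqref{eq:grad} vanishes at $au$. Finally, for $w\ne0$ the variable $\ip{w}{Z-\mu}$ is almost surely nonzero and has $W$-weighted mean zero. It is therefore positive with positive probability.
\end{proof}

\subsection{Shapes for Which Every Loss Is Optimal}

\begin{lemma}\label{lem:suff}
If the shape is pseudo-isotropic and $\mu\in\Omega$, then every minimizer of $J_\mu$ maximizes $k(w)=\ip{w}{\mu}/n(w)$. Hence $\varphi$ is optimal for the shape.
\end{lemma}

\begin{proof}
Here $R_\mu(w)=\Prob(S_0\ge k(w))$ and $J_\mu(w)=\E\,\varphi(n(w)(k(w)-S_0))$. Suppose that $w$ minimizes $J_\mu$ and $k(w')>k(w)$. Rescale $w'$ so that $n(w')=n(w)$. The loss is nonincreasing, it is strictly decreasing on $(-\infty,0]$, and $\Prob(S_0>k(w))>0$. So $J_\mu(w')<J_\mu(w)$, a contradiction.
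\end{proof}

I will now turn to the converse, starting with the machine in Eq.~\eqref{eq:svm}.

\section{General Course of Argument I}

Fix a direction $u$. Lemma~\ref{lem:shift} gives a curve of shifts at which the SVM selects $u$. If $u$ is the best direction at each of them, this curve must be the regression curve of $Z$ on $\ip{u}{Z}$. Each point of the regression curve is then a weighted average of the curve itself. I will show that only straight lines have this mean value property. The difficulty is that nothing is known in advance about the growth or oscillation of the curve in the tails.

Sections~\ref{sec:regression} to~\ref{sec:gap} take place in setting (A).

\section{The Regression Equation}\label{sec:regression}

\subsection{Weights of the Squared Hinge Loss}

Let $S=\ip{u}{Z}$, and let $s_-<0<s_+$ be its essential infimum and supremum, which may be infinite. For $c<s_+$ put
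\[
M(c)=\frac{\E[S(S-c)_+]}{\E(S-c)_+}.
\]
Then $c<M(c)<s_+$, and differentiation gives
\[
M'(c)=\frac{\Prob(S>c)^2\operatorname{Var}(S\mid S>c)}{(\E(S-c)_+)^2}>0 .
\]
As $c\to-\infty$, the variable $(S-c)_+/|c|$ tends to $1$ in $L^2$, so $M(c)\to0$. Thus $M$ is an increasing homeomorphism from $(-\infty,s_+)$ onto $(0,s_+)$. Write $c(m)$ for its inverse, and define
\[
W_m=\frac{(S-c(m))_+}{\E(S-c(m))_+}\qquad(0<m<s_+).
\]
Since $\ell(t)=2(1+t)_+$, this is the weight in Lemma~\ref{lem:shift}.

For $s_-<m<0$, let $W_m$ be the corresponding weight for $-S$ and $-m$. Put $W_0=1$. The map $m\mapsto W_m$ is continuous from $(s_-,s_+)$ into $L^2$, and
\[
\E W_m=1,\qquad \E[W_mS]=m .
\]

\subsection{A Consequence of Optimality}

Let $v$ be orthogonal to $u$. Put $T=\ip{v}{Z}$ and $t(m)=\E[W_mT]$. The function $t$ is continuous on $(s_-,s_+)$, and $t(0)=0$.

\begin{lemma}\label{lem:regression}
If the squared hinge loss is optimal for the shape, then $\E[T\mid S]=t(S)$. Consequently $t(S)\in L^2$ and
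\begin{equation}\label{eq:mean}
t(m)=\E[W_m\,t(S)]\qquad(s_-<m<s_+).
\end{equation}
\end{lemma}

\begin{proof}
Let $0<m<s_+$. At the shift $\E[W_mZ]$ the machine selects the direction $u$. Comparing it with $u+\varepsilon v$, for $\varepsilon>0$, gives
\[
\Prob\bigl(S+\varepsilon(T-t(m))\ge m\bigr)\ge\Prob(S\ge m).
\]
Let $\chi\ge0$ be continuous with compact support in $(0,s_+)$. Multiply by $\chi(m)/\varepsilon$, integrate over $m$, and substitute $m=S+\varepsilon r$ inside the expectation. This yields
\[
\E\int\chi(S+\varepsilon r)\Bigl[\mathbf 1\{r\le T-t(S+\varepsilon r)\}-\mathbf 1\{r\le0\}\Bigr]dr\ \ge\ 0 .
\]
The integrand is bounded by $\max\chi$, and it vanishes unless $|r|\le|T|+\max_{\operatorname{supp}\chi}|t|$. Letting $\varepsilon\downarrow0$, dominated convergence gives $\E[\chi(S)(T-t(S))]\ge0$.

Replacing $v$ by $-v$ gives equality. Replacing $u$ by $-u$ gives the same equality for $\chi$ supported in $(s_-,0)$. Since $S$ has no atoms, $\E[T\mid S]=t(S)$. Equation~\eqref{eq:mean} follows because $W_m$ is a function of $S$.
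\end{proof}

\section{Solutions of the Regression Equation}

\subsection{The Equation in One Tail}

Put $m_0=M(0)$. For $m>m_0$ the weight $W_m$ vanishes on $\{S\le0\}$. Let $\mathcal V$ be the space of Borel functions $g$ on $[0,s_+)$ such that
\[
g=0\ \text{on }[0,m_0],\qquad \E[g(S)^2;S>0]<\infty,
\]
and $g(m)=\E[W_m\,g(S)]$ for all $m\in(m_0,s_+)$.

\begin{lemma}\label{lem:dim}
The space $\mathcal V$ has dimension at most one.
\end{lemma}

\begin{proof}
It suffices to show that if $g\in\mathcal V$ and $\E[g(S);S>0]=0$, then $g=0$. For $0\le c<s_+$ put $y(c)=\E[g(S)(S-c)_+]$. By dominated convergence, $y(c)\to0$ as $c\uparrow s_+$. Also
\begin{equation}\label{eq:delay}
\begin{aligned}
y'(c)&=-\E[g(S);S>c]=\E[g(S);0<S\le c],\\
g(m)&=\frac{y(c(m))}{\E(S-c(m))_+}\qquad(m>m_0).
\end{aligned}
\end{equation}
So $y$ is constant on $[0,m_0]$. After changing the sign of $g$, I may assume that this constant is nonnegative.

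Define $m_{n+1}=M(m_n)$. These points increase to $s_+$, because $M$ is continuous and $M(c)>c$. Suppose that $y\ge0$ on $[0,m_n]$. The second line of Eq.~\eqref{eq:delay} gives $g\ge0$ on $[0,m_{n+1}]$. The first line then gives $y'\ge0$, and hence $y\ge0$, on $[0,m_{n+1}]$.

By induction, $y$ is nonnegative and nondecreasing on $[0,s_+)$. Since it tends to zero, it vanishes, and so does $g$.
\end{proof}

\subsection{The Equation on the Whole Line}

\begin{lemma}\label{lem:rigid}
Let $t$ be a continuous solution of Eq.~\eqref{eq:mean} with $t(0)=0$ and $t(S)\in L^2$. Then $t(S)=\kappa S$ almost surely, for some constant $\kappa$.
\end{lemma}

\begin{proof}
I will first show that, after a linear function is subtracted, $t$ attains an extreme value. A minimum principle will then finish the proof.

\emph{An extreme value is attained.} Consider the Markov chain $(\xi_n)$ that moves from $m>m_0$ to a set $A$ with probability $\E[W_m;S\in A]$. It stays in $(0,s_+)$. Let $\sigma$ be its first entrance time into $[0,m_0]$. For a continuous function $f$ on $[0,s_+)$ define
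\[
Hf(m)=\E\bigl[f(\xi_\sigma)\mathbf 1\{\sigma<\infty\}\mid\xi_0=m\bigr].
\]
Then $Hf$ is bounded, $Hf=f$ on $[0,m_0]$, and $Hf(m)=\E[W_m\,Hf(S)]$ for $m>m_0$. If $f(0)=0$, then also
\begin{equation}\label{eq:range}
\min_{[0,m_0]}f\ \le\ Hf\ \le\ \max_{[0,m_0]}f .
\end{equation}

The identity function solves Eq.~\eqref{eq:mean}. So both $t-Ht$ and $\id-H\id$ belong to $\mathcal V$. The latter is positive on $(m_0,s_+)$ by Eq.~\eqref{eq:range}. Lemma~\ref{lem:dim} gives a constant $\kappa$ with
\[
t-Ht=\kappa\,(\id-H\id).
\]
This has two consequences.

First, $t-Ht$ has a fixed sign. By Eq.~\eqref{eq:range}, $t$ attains its infimum or its supremum over $[0,s_+)$. This holds for every function satisfying the hypotheses of the lemma. By reflection, it also holds over $(s_-,0]$.

Second, the solution $f=t-\kappa\,\id$ satisfies $f=Hf$. So it attains \emph{both} its infimum and its supremum over $[0,s_+)$. It attains one of the two over $(s_-,0]$. After a change of sign, $f$ therefore attains its infimum $\lambda$ over $(s_-,s_+)$.

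\emph{The minimum principle.} If $f(m)=\lambda$, then Eq.~\eqref{eq:mean} shows that $f(S)=\lambda$ almost surely on $\{W_m>0\}$. Choose such a point $m$ with $|m|$ least. If $m=0$, then $f(S)=\lambda$ almost surely.

Suppose that $m>0$, the other case being its reflection. The law of $S$ weighted by $W_m$ has mean $m$ and no atoms, so it gives positive mass to $(c(m),m)$. Hence $f(m')=\lambda$ for some $m'\in(c(m),m)$. The choice of $m$ forces $m'<0$. Now
\[
\{W_m>0\}\supseteq\{S\ge m'\},\qquad\{W_{m'}>0\}\supseteq\{S\le m'\},
\]
so again $f(S)=\lambda$ almost surely. Finally, $\lambda=\E f(S)=f(0)=0$.
\end{proof}

These lemmas determine the exact range of the machine in Eq.~\eqref{eq:svm}.

\section*{Linear Optimality Theorem}

\begin{theorem}\label{thm:main}
Let $Z$ have a density on $\R^d$, $d\ge2$, with mean zero and covariance $\Sigma$.
\begin{enumerate}
\item[(i)] The direction $\tau(\mu)$ minimizes $R_\mu$ for every $\mu\in\Omega$ if and only if $Z$ is elliptical.
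\item[(ii)] If $Z$ is not elliptical, there is a nonempty open set of shifts at which the error of the machine in Eq.~\eqref{eq:svm} converges almost surely to a value strictly greater than $\min_wR_\mu(w)$.
\item[(iii)] The limiting machine attains the Bayes error for every $\mu\in\Omega$ if and only if $Z$ has a density $\rho(\|\Sigma^{-1/2}z\|)$ with $\rho$ nonincreasing.
\end{enumerate}
\end{theorem}

\subsection*{Proof}

The minimization of $J_\mu$ and of $R_\mu$ is equivariant under invertible linear maps. So in (i) and (iii) I may assume $\Sigma=I$.

(i) Sufficiency is Lemma~\ref{lem:suff}. For necessity, let $u$ and $v$ be orthogonal unit vectors. Lemmas~\ref{lem:regression} and~\ref{lem:rigid} give $\E[T\mid S]=\kappa S$, and $\kappa=\E[ST]=0$.

The last step is that of \citet{Eaton1986}. The characteristic function $\psi$ of $Z$ satisfies $\ip{v}{\nabla\psi(ru)}=i\,\E[Te^{irS}]=0$. Thus its tangential derivatives vanish on every sphere about the origin. These spheres are connected because $d\ge2$, so $\psi$ is radial.

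(ii) The function $R_\mu(\tau(\mu))-\min_wR_\mu(w)$ is continuous on $\Omega$, and by (i) it is positive somewhere. Now apply Lemma~\ref{lem:limit}.

(iii) Either condition implies that $Z$ is spherical, the first by (i). So let its density be $\rho(\|z\|)$, and let $r_*\le\infty$ be the essential supremum of $\|Z\|$. Then $\Omega=\{0<\|\mu\|<r_*\}$, and $\tau(\mu)$ is a positive multiple of $\mu$ by Lemma~\ref{lem:suff}. The machine is a Bayes rule exactly when
\[
\rho(\|x-\mu\|)\ge\rho(\|x+\mu\|)\quad\text{for almost every $x$ with }\ip{x}{\mu}>0 .
\]
This holds if $\rho$ is nonincreasing.

Conversely, suppose that it holds for every $\mu\in\Omega$. Put $z=x-\mu$ and $z'=x+\mu$. Fubini's theorem gives $\rho(\|z\|)\ge\rho(\|z'\|)$ for almost all pairs with $\|z\|<\|z'\|<r_*$. Since $\rho$ vanishes almost everywhere beyond $r_*$, it agrees almost everywhere with a nonincreasing function. \qed

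\section{A Dimension-Free Lower Bound}\label{sec:gap}

Suppose that $Z$ is isotropic, meaning that $\E Z=0$ and $\Sigma=I$. Define the worst excess error and the departure from sphericity by
\begin{align*}
\Delta(Z)&=\sup_{\mu\in\Omega}\Bigl[R_\mu(\tau(\mu))-\min_wR_\mu(w)\Bigr],\\
D(Z)&=\sup_{\|u\|=\|v\|=1}\ \sup_{s\in\R}\ \bigl|\Prob(\ip{u}{Z}\ge s)-\Prob(\ip{v}{Z}\ge s)\bigr| .
\end{align*}

\begin{corollary}\label{cor:gap}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. In every dimension $d\ge2$, every isotropic log-concave $Z$ with $D(Z)>\varepsilon$ satisfies $\Delta(Z)\ge\delta$.
\end{corollary}

\begin{proof}
I will use two standard facts \citep{Borell1974}. Log-concavity is preserved by linear images and weak limits. Isotropic log-concave laws in the plane have uniformly bounded fourth moments.

Choose a plane $E$ through the origin such that the projection $Z_E$ has $D(Z_E)>\varepsilon$. I claim that $\Delta(Z)\ge\Delta(Z_E)$. Take a shift $\mu_0\in E$ in the set $\Omega$ of the planar problem, with solution $w\in E$. Let $W$ be proportional to $(1-\ip{w}{\mu_0-Z})_+$, with $\E W=1$, and put $\mu=\E[WZ]$. Stationarity in the plane says that $\mu$ projects to $\mu_0$. As in Lemma~\ref{lem:shift}, it follows that $\mu\in\Omega$ and $\tau(\mu)=w$. Directions in $E$ have the same error in both problems, which proves the claim.

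So it suffices to treat $d=2$. Suppose that $D(Z_n)>\varepsilon$ and $\Delta(Z_n)\to0$. Along a subsequence, $Z_n$ converges weakly to an isotropic log-concave $Z$. The limit has a density, so the probabilities of half-planes converge uniformly. Hence $D(Z)\ge\varepsilon$, and Theorem~\ref{thm:main} gives a shift $\mu$ with positive excess error for $Z$.

By the uniform convergence, $\mu$ lies in the set $\Omega$ of $Z_n$ for large $n$. The functions $J_\mu$ converge pointwise by the moment bound, so their minimizers converge by the convexity fact. The excess errors at $\mu$ therefore have a positive limit, a contradiction.
\end{proof}

Next I will ask whether another loss could have a larger range.

\section{General Course of Argument II}

Lemma~\ref{lem:dim} depends on the form of the squared hinge loss, so general losses need a different argument. I will show that optimality forces all projections of $Z$ to have the same relation between surrogate risk and error. This makes the ratio of the quantile functions of two projections superharmonic. From this I will deduce that the ratio of their tail means tends to the infimum of the quantile ratio. Exchanging the two projections shows that it also tends to the supremum.

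In Sections~\ref{sec:curve} and~\ref{sec:compare}, $Z$ is symmetric, setting (B) or (C) holds, and $\varphi$ is optimal for the shape.

\section{A Common Relation Between Risk and Error}\label{sec:curve}

For $u\ne0$ and $0<p<1/2$ define
\begin{align*}
q_u(p)&=\max\{m:\Prob(\ip{u}{Z}\ge m)\ge p\},\\
G_u(p)&=\min_{a}\ \E\,\varphi\bigl(a(q_u(p)-\ip{u}{Z})\bigr).
\end{align*}
The function $q_u$ is positive, integrable, and strictly decreasing. It satisfies $\Prob(\ip{u}{Z}\ge q_u(p))=p$.

\begin{lemma}\label{lem:curve}
The value $G_u(p)$ does not depend on $u$.
\end{lemma}

\begin{proof}
Fix $p$. Apply Lemma~\ref{lem:shift} to $u$ and $m=q_u(p)$, obtaining $a$ and $\mu$. Optimality gives $R_\mu(v)\ge R_\mu(u)=p$ for every $v\neq0$. In other words,
\[
q_v(p)\ge\ip{v}{\mu},\qquad\text{with equality at }v=u .
\]
So $u\mapsto q_u(p)$ is a finite-valued supremum of linear functions, and it is continuous. By the convexity fact, $u\mapsto G_u(p)$ is continuous too. Since $\varphi$ is nonincreasing and $\nabla J_\mu(au)=0$,
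\[
G_v(p)\le J_\mu(av)=J_\mu(au)+o(\|v-u\|)=G_u(p)+o(\|v-u\|)
\]
as $v\to u$.

A continuous function whose upper right derivative is everywhere nonpositive is nonincreasing. So $G_u(p)$ is nonincreasing in both directions along every segment that avoids the origin. Since $d\ge2$, it is constant.
\end{proof}

\section{Comparison of Two Projections}\label{sec:compare}

\subsection{A Superharmonic Ratio}

Fix nonzero $u$ and $v$. Write $q=q_u$, $\tilde q=q_v$, and $h=\tilde q/q$. For each $p$, let $m=q(p)$, let $a$ be as in Lemma~\ref{lem:shift}, and define
\[
\omega_p(r)=\frac{\ell(a(q(r)-m))-\ell(a(-q(r)-m))}{\E\,\ell(a(\ip{u}{Z}-m))},\qquad
K_p(dr)=\frac{\omega_p(r)\,q(r)}{q(p)}\,dr
\]
for $0<r<1/2$. Let $\pi$ be the probability measure on $(0,1/2)$ with density proportional to $q$.

\begin{lemma}\label{lem:super}
Each $K_p$ is a probability measure, and for $0<x<1/2$,
\begin{equation}\label{eq:super}
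K_p(0,x)\ge\pi(0,x),\qquad\int\frac{dK_p}{q}\le\frac1{q(p)},\qquad\int h\,dK_p\le h(p).
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be uniform on $(0,1/2)$, and let $\zeta$ be an independent uniform sign. By symmetry, $S=\zeta q(U)$ and $\tilde S=\zeta\tilde q(U)$ have the laws of $\ip{u}{Z}$ and $\ip{v}{Z}$. Let $W$ be the weight of Lemma~\ref{lem:shift}, evaluated at this $S$. Then
\[
\int\omega_p\,q=\E[WS]=q(p),\qquad\int\omega_p\le\E W=1,\qquad\int\omega_p\,\tilde q=\E[W\tilde S].
\]
The function $\omega_p$ is nonnegative and nonincreasing. So $K_p$ is a probability measure with a nonincreasing density relative to $\pi$. This gives the first inequality in Eq.~\eqref{eq:super}, and $\int\omega_p\le1$ gives the second.

For the third, put $\tilde m=\tilde q(p)$ and let $\tilde a>0$ attain $G_v(p)$. By convexity,
\[
\varphi(\tilde a(\tilde m-\tilde S))\ge\varphi(a(m-S))-\ell(a(S-m))\bigl[\tilde a(\tilde m-\tilde S)-a(m-S)\bigr].
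\]
The two values of $\varphi$ have the same expectation by Lemma~\ref{lem:curve}, and $\E[W(m-S)]=0$. Hence $\E[W\tilde S]\le\tilde m$. Now divide by $q(p)$.
\end{proof}

\subsection{The Ratio of the Tail Means}

Define
\[
A(x)=\frac{\int_0^x\tilde q}{\int_0^x q},
\]
which is the $\pi$-average of $h$ over $(0,x)$.

\begin{lemma}\label{lem:tail}
As $x\downarrow0$, $A(x)$ tends to $\inf h$.
\end{lemma}

\begin{proof}
Put $k=h-\inf h$. Then $k\ge0$, $\inf k=0$, and $k(p)\ge\int k\,dK_p$. Fix any $p_0\in(0,1/2)$. For $x<p_0$ define
\[
B(x)=\inf_{x\le p\le p_0}\ \frac{1}{K_p(0,x)}\int_0^xk\,dK_p .
\]

\emph{Step 1: a barrier.} I claim that
\begin{equation}\label{eq:barrier}
k(p)\ge B(x)\Bigl(1-\frac{q(p_0)}{q(p)}\Bigr)\qquad(x\le p\le p_0).
\end{equation}
Let $g=k-B(x)+B(x)\,q(p_0)/q$. By Eq.~\eqref{eq:super}, $g(p)\ge\int g\,dK_p$. Also $g\ge0$ on $[p_0,1/2)$, and $\int_0^xg\,dK_p\ge0$ for $p\in[x,p_0]$.

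Let $\lambda\ge-B(x)$ be the infimum of $g$ over $[x,p_0]$. If $\lambda<0$, then every $p\in[x,p_0]$ satisfies
\[
g(p)\ge\lambda\,K_p[x,p_0]\ge\lambda\bigl(1-\pi(0,x)\bigr).
\]
The right side is a constant greater than $\lambda$, a contradiction. This proves Eq.~\eqref{eq:barrier}.

\emph{Step 2: $B(x)\to0$.} Otherwise Eq.~\eqref{eq:barrier} gives $\eta>0$ such that $k\ge\eta$ on $(0,p_0/2]$. Then every $p\in(0,1/2)$ satisfies
\[
k(p)\ge\eta\,K_p(0,p_0/2)\ge\eta\,\pi(0,p_0/2).
\]
This contradicts $\inf k=0$.

\emph{Step 3: bounded shapes.} In setting (C), $q$ and $\tilde q$ have finite positive limits at $0$. So $k$ has a limit there. Both $B(x)$ and $A(x)-\inf h$ tend to this limit, which is zero by Step 2.

\emph{Step 4: Lipschitz losses.} In setting (B), let $L=\sup\ell<\infty$, and let $s_+$ be the essential supremum of $S=\ip{u}{Z}$. As $p\downarrow0$, the level $m=q(p)$ increases to $s_+$.

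I claim that $G_u(p)\to0$. If $s_+=\infty$, the trial value $a=m^{-1/2}$ gives
\[
G_u(p)\le\varphi(\sqrt m)+L\,\E|S|/\sqrt m\to0 .
\]
If $s_+<\infty$, then $\limsup G_u(p)\le\E\,\varphi(a(s_+-S))$ for every $a>0$, and this bound tends to zero as $a\to\infty$.

So I may choose $p_0$ such that $G_u(p)\le\varphi(0)/4$ for all $p\le p_0$. For such $p$ and the minimizing $a$, Jensen's inequality gives $\varphi(am)\le\varphi(0)/4$. By convexity,
\[
\ell(0)\ge\frac{\varphi(0)-\varphi(am)}{am}\ge\frac{3\varphi(0)}{4am},\qquad
\ell(-2am)\le\frac{\varphi(am)-\varphi(2am)}{am}\le\frac{\varphi(0)}{4am}.
\]
Thus $\ell(-2am)\le\ell(0)/3$.

For $r\le p$ we have $q(r)\ge m$. So the numerator of $\omega_p(r)$ lies between $2\ell(0)/3$ and $L$. For $x\le p\le p_0$, the density of $K_p$ relative to $\pi$ therefore varies on $(0,x)$ by a factor of at most $3L/(2\ell(0))$. It follows that
\[
0\le A(x)-\inf h\le\frac{3L}{2\ell(0)}\,B(x),
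\]
and Step 2 completes the proof.
\end{proof}

\section*{Convex Loss Theorem}

\begin{theorem}\label{thm:loss}
Let $Z$ be symmetric and integrable, with a density on $\R^d$, $d\ge2$. Let $\varphi$ be an admissible loss, and suppose that $\varphi$ is Lipschitz or that $Z$ is bounded. Then $\varphi$ is optimal for the shape if and only if $Z$ is pseudo-isotropic. If $Z$ has a covariance matrix, this holds if and only if $Z$ is elliptical.
\end{theorem}

\subsection*{Proof}

Sufficiency is Lemma~\ref{lem:suff}. For necessity, fix $u$ and $v$. Lemma~\ref{lem:tail} gives $A(x)\to\inf h$. With $u$ and $v$ exchanged, it gives $1/A(x)\to\inf(1/h)$, which is finite. Therefore $\inf h>0$ and $\inf h=\sup h$.

So $q_v$ is a constant multiple of $q_u$. Both projections are symmetric, so their laws differ only in scale. \qed

\subsection*{An Example Without a Covariance Matrix}

The covariance assumption in the last sentence of Theorem~\ref{thm:loss} cannot be replaced by a moment of any order below two. Let the coordinates of $Z$ be independent copies of a symmetric $\alpha$-stable variable, with $1<\alpha<2$. Then $Z$ has all moments of order below $\alpha$, and $\ip{w}{Z}$ has the law of $\|w\|_\alpha Z_1$.

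The $\alpha$-norm is not Euclidean, so $Z$ is not a linear image of a rotation invariant law. Nevertheless, the hinge and logistic losses find the best hyperplane through the origin at every nonzero shift. By H\"older's inequality, its normal has coordinates $\operatorname{sign}(\mu_i)|\mu_i|^{1/(\alpha-1)}$.

\section{Final Remarks}

I have determined the range of the linear optimality claim of \citet{Reeves2016} for equally likely classes that are mirror images, which includes translates of a symmetric density. Within this model, the claim holds at all nonseparable shifts exactly for elliptical shapes with a radially nonincreasing density. The weaker claim that the machine finds the best hyperplane through the midpoint holds exactly for elliptical shapes. For symmetric shapes with a covariance matrix, no admissible Lipschitz loss enlarges this range.

The theorems do not cover unequal priors, classes with two different shapes, or translates of a skewed density. For unbounded shapes, the squared hinge is the only non-Lipschitz loss treated. If $J_\mu$ has several minimizers, Theorem~\ref{thm:loss} shows only that one of them fails, although there is just one for a strictly convex loss such as the logistic loss. Finally, the constant in Corollary~\ref{cor:gap} comes from compactness and is not explicit.

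\end{document}
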